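# A sharp threshold for the step-size parameter of improving hit-and-run on convex ridge programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameterized improving hit-and-run (IHR) draws a step \(\lambda\) with density proportional to \(|\lambda|^{-a}\) along a random direction and keeps it only if the objective decreases. We show that on nonsmooth convex programs the parameter \(a\le 1\) can decide between polynomial and exponential effort in the dimension \(n\). We work on a ball, at fixed accuracy, from a randomized interior start. The roughness \(\kappa\) of a program is the secant of the largest angle between a subgradient and the direction from the minimizer. We consider ridge programs, a class with high-codimension kinks and regular curvature that contains sums of boundedly many well-conditioned, high-rank Euclidean norms. For this class the threshold is \(a+\kappa^2=3\). Below it, \(O(n^{(3-a)/2})\) evaluations suffice, with an extra factor at \(a=1\) that is logarithmic in the short-step cutoff. Above it, a sum of two norms requires exponentially many evaluations, provided the cutoff used for positive \(a\) is exponentially small. This remains true if \(a\) is adapted within a closed range above the threshold. Finally, with \(a=1\) and a suitable exponentially small cutoff, \(O(n^2)\) evaluations suffice on every Lipschitz convex program whose roughness is below an absolute constant \(\kappa_0>1\), whatever its kinks.

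**Keywords:** improving hit-and-run; step-size distribution; nonsmooth convex optimization; complexity threshold

## 1. Introduction

Consider the problem

\[
(P)\qquad \min_{x\in S} f(x),
\]

where \(S\subset\mathbb R^n\) is a convex body and only values of \(f\) are available. Improving hit-and-run (IHR) picks a random line through the current point, samples the feasible part of that line uniformly, and moves if the sample is better. Zabinsky et al. [15] proved that, at fixed accuracy, it needs \(O(n^{5/2})\) expected evaluations on a class of positive definite quadratic programs.

Wang, Ghate and Zabinsky [14] replaced the uniform step by the family of densities \(|\lambda|^{-a}\), which comes from work of Ghate and Smith on Small World networks [6]. The value \(a=0\) gives IHR, and \(a=1\) is scale invariant. Comparing probabilities of improvement on spherical programs, they set negative values aside and found that \(a=1\) is increasingly favoured as \(n\) grows. Their adaptive algorithm, APIHR, switches between \(0\) and \(1\). Their analysis concerns a single iteration, and it leaves open how \(a\) affects the complexity of a whole run.

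The published dimension-dependent upper bounds that we know for related improving searches assume smoothness, up to a monotone transformation of the objective. Examples are random pursuit [13], gradientless descent [8] and the (1+1) evolution strategy [11]. Auger and Hansen [1] proved linear convergence of the last method on a class of positively homogeneous functions, without an explicit dependence on \(n\). In one dimension, scale-invariant steps are optimal up to a constant for blind search [5]. At a kink, the descent directions can form an exponentially small set, so a polynomial bound must show that the search stays away from such places. Methods that accept uphill moves solve convex programs in polynomial time [9], but their analysis rests on an equilibrium that an improving search does not have.

The closest earlier observations come from evolution strategies. Using a mean-value approximation, Beyer and Meyer-Nieberg [3] found that a self-adaptive strategy converges prematurely on a sharp ridge that is steep enough. Glasmachers [7] studied failure of the (1+1) strategy at points of low success probability. There the step-size collapses through its adaptation rule. We show that a step distribution fixed in advance produces a similar collapse, and we locate the transition exactly.

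On the ridge programs defined in Section 3.1, the transition is at

\[
a+\kappa^2=3 .
\]

Thus IHR tolerates angles below \(\arccos(1/\sqrt3)\approx54.7^\circ\) between the gradient and the direction from the minimizer, while \(a=1\) tolerates angles below \(45^\circ\). Any fixed roughness is tolerated once \(a\) is negative enough. In particular, there is a norm within a factor \(2\) of the Euclidean norm on which \(a=-2\) needs \(O(n^{5/2})\) evaluations. On the same norm, with an exponentially small cutoff, every rule that switches between \(0\) and \(1\) needs \(e^{\Omega(n)}\).

Both of our upper bounds show that the law of the iterate cannot concentrate on the thin set where improvement is hard. For ridge programs we compare the search with a time-reversed process. For general convex programs of small roughness, with \(a=1\), we use a dimension-free logarithmic uncertainty inequality.

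Section 2 fixes the algorithm and the assumptions. Section 3 states the results, first for ridge programs and then for general convex programs. Section 4 lists what remains open, and the longer proofs are in the appendices.

## 2. Parameterized IHR on convex programs

Let \(S\) be the unit ball of \(\mathbb R^n\), \(n\ge4\). Let \(f:\mathbb R^n\to\mathbb R\) be convex and \(M\)-Lipschitz, \(M\ge1\), with a unique minimizer \(x_*\) and minimum \(y_*\). The program has *roughness at most* \(\kappa\) if

\[
\langle v,x-x_*\rangle\ge \kappa^{-1}\|v\|\,\|x-x_*\|\qquad\text{for all }x\in S,\ v\in\partial f(x). \tag{1}
\]

Convex spherical programs have \(\kappa=1\). Condition (1) holds whenever each level surface lies between two spheres centred at \(x_*\) whose radii have ratio \(\kappa\).

Let \(a\le1\) and \(b=1-a\). As in [14], put \(\varrho_a(\lambda)=|\lambda|^{-a}\), except that \(\varrho_a(\lambda)=1\) when \(a>0\) and \(|\lambda|<\delta\). We assume that the cutoff satisfies \(e^{-n^2}\le\delta\le1/n\). The algorithm of [14] is the following.

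**Step 0.** Draw \(X_0\in S\) and set \(j=0\).

**Step 1.** Draw a unit vector \(\theta\) uniformly.

**Step 2.** Draw \(\lambda\) from \(\{\lambda:X_j+\lambda\theta\in S\}\) with density \(\varrho_a(\lambda)/C_a(X_j,\theta)\), where \(C_a\) is the normalizing constant.

**Step 3.** Set \(X_{j+1}=X_j+\lambda\theta\) if this lowers \(f\), and \(X_{j+1}=X_j\) otherwise. Increase \(j\) and return to Step 1.

Let \(N_\varepsilon\) be the first \(j\) with \(f(X_j)\le y_*+\varepsilon\). We call the start *admissible* if \(X_0\) has a density at most \(M^n/\operatorname{vol}S\) and, almost surely, \(\{f\le f(X_0)\}\subset B(0,1/2)\). For large \(M\), the density condition holds for a uniform point in a ball of fixed radius. Before time \(N_\varepsilon\) the iterates lie in

\[
U=\bigl\{x: f(x)>y_*+\varepsilon,\ \{f\le f(x)\}\subset B(0,1/2)\bigr\}.
\]

For \(x\in U\) and \(v\in\partial f(x)\), convexity gives

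\[
\|v\|\,\|x-x_*\|\ge\varepsilon,\qquad \varepsilon\le\|v\|\le M,\qquad \varepsilon/M\le\|x-x_*\|\le1. \tag{2}
\]

We write \(e(x)=(x-x_*)/\|x-x_*\|\). Unless stated otherwise, the positive constants \(c,C\), and those implied by \(O(\cdot)\) and \(\asymp\), may depend on \(a,\kappa,M,\varepsilon\). They never depend on \(n\), \(\delta\) or the particular program.

For \(\|x\|\le1/2\), the ends of the chord through \(x\) are at distances

\[
l_\pm=\sqrt{1-\|x\|^2+\langle x,\theta\rangle^2}\mp\langle x,\theta\rangle\in[1/2,3/2].
\]

Let \(C_a(x)\) be the value of \(C_a(x,\theta)\) when \(\langle x,\theta\rangle=0\), and put \(\chi(x,\theta)=C_a(x)/C_a(x,\theta)\). The lengths \(l_\pm\) are Lipschitz in \(\langle x,\theta\rangle\). Hence, uniformly for \(a\) in a bounded range,

\[
c\le\chi\le C,\qquad |\chi-1|\le C|\langle x,\theta\rangle|,\qquad C_a(x)\asymp\int_0^2\varrho_a\ge c. \tag{3}
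\]

When \(a=1\) we have \(\chi\equiv1\), because \(l_+l_-=1-\|x\|^2\). For fixed \(a\) we have \(C_a(x)\asymp\ell_a\), where

\[
\ell_a=1\quad(a<1),\qquad \ell_1=\log(1/\delta).
\]

The expected change of a function \(F\) in one iteration from \(x\in U\) is

\[
\frac{2}{C_a(x)}\int_0^2\varrho_a(\lambda)\,E\Bigl[\chi(x,\theta)\bigl(F(x+\lambda\theta)-F(x)\bigr);\ f(x+\lambda\theta)<f(x)\Bigr]d\lambda . \tag{4}
\]

## 3. The complexity threshold

### 3.1 Ridge programs

We call \((P)\) a *ridge program with constant* \(M\) if there is a 1-Lipschitz function \(r:S\to[0,1]\) with two properties. First, wherever \(r>0\), the function \(f\) is \(C^3\) and satisfies, in operator norms,

\[
\|\nabla^2f\|\le\frac Mr,\qquad \|\nabla^3f\|\le\frac M{r^2},\qquad \operatorname{tr}\nabla^2f\ge\frac n{Mr}. \tag{5}
\]

Second,

\[
\operatorname{vol}\{r\le t\}\le M^n\,t^{n/M}\operatorname{vol}S\qquad(0<t\le1). \tag{6}
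\]

One may think of \(r\) as the distance to the kinks. Well-conditioned positive definite quadratics are ridge programs with \(r\equiv1\). So are sums of a smooth convex function and boundedly many well-conditioned Euclidean norms of rank proportional to \(n\) (see Appendix 1).

For \(x\in U\) with \(r(x)>0\), put

\[
\nu(x)=\frac{\nabla f(x)}{\|\nabla f(x)\|},\qquad H(x)=\frac{\operatorname{tr}\nabla^2f(x)}{\|\nabla f(x)\|}\asymp\frac n{r(x)} .
\]

We write a step from \(x\) as \(\lambda\theta=\sigma\zeta\), where \(\lambda>0\), \(\zeta=\sqrt n\,\theta\) and \(\sigma=2u/H(x)\). This defines the scaled length \(u\), and

\[
\lambda\asymp\frac{u\,r(x)}{\sqrt n},\qquad \lambda^{-a}d\lambda=\omega(x)\,u^{b-1}du,\qquad \omega(x)=\Bigl(\frac{2\sqrt n}{H(x)}\Bigr)^{b}. \tag{7}
\]

The next lemma is a uniform version of the normal approximation used in progress-rate calculations since Rechenberg [12].

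**Lemma 3.1** *Consider a ridge program and a point \(x\in U\) with \(r(x)>0\). Let \(y=x+\sigma\zeta\) and \(A=\langle\nu(x),\zeta\rangle\). There is \(c_0>0\) such that, for \(u\le c_0\sqrt n\), we have \(\|y-x\|\le r(x)/4\) and*

\[
f(y)-f(x)=\sigma\|\nabla f(x)\|(A+uQ),\qquad 0\le Q\le C,\qquad E|Q-1|\le\frac{C(1+u)}{\sqrt n}. \tag{8}
\]

*In the same range, \(H(y)/H(x)\) and \(\|\nabla f(y)\|/\|\nabla f(x)\|\) equal \(1+O(u/\sqrt n)\). For every \(u>0\),*

\[
P\bigl(f(y)<f(x)\bigr)\le C e^{-c\min(u^2,n)}. \tag{9}
\]

*Proof* The bound on \(\|y-x\|\) and the two ratios follow from (2), (5) and (7). Taylor's theorem gives (8) with \(Q=\zeta^{T}\nabla^2f(\tilde x)\zeta/\operatorname{tr}\nabla^2f(x)\), for some \(\tilde x\) between \(x\) and \(y\). Let \(Q_0\) be the same expression with \(\tilde x=x\). By (5), \(0\le Q\le C\) and \(|Q-Q_0|\le Cu/\sqrt n\). Choose \(c_0\) so that the last bound is at most \(1/4\).

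The variable \(Q_0\) has mean one and is \(C/\sqrt n\)-Lipschitz in \(\zeta\). By concentration on the sphere [10], a 1-Lipschitz function of \(\zeta\) deviates from its mean by more than \(t\) with probability at most \(2e^{-ct^2}\). This proves (8). An improvement requires \(Q_0<3/4\) or \(A<-u/2\), which proves (9) for \(u\le c_0\sqrt n\). By convexity, the probability in (9) is non-increasing in \(u\). ∎

Let \(\Phi\) and \(\varphi\) be the standard normal distribution function and density, and let \(I_b=\int_0^\infty u^b\varphi(u)\,du\). Two integrations by parts give

\[
\int_0^\infty u^{b+1}\Phi(-u)\,du=s_aI_b,\qquad s_a=\frac{b+1}{b+2}=1-\frac1{3-a}. \tag{10}
\]

This identity explains the threshold informally. Near a ridge, the sideways part of a step increases the distance to the ridge, while the acceptance test favours steps that decrease it. By (10), the two effects balance when the share of \(\|\nabla f\|^2\) that points across the ridge equals \(s_a\). Roughness \(\kappa\) allows a share of \(1-\kappa^{-2}\), and \(1-\kappa^{-2}<s_a\) exactly when \(a+\kappa^2<3\).

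**Theorem 3.2** *Fix \(M\), \(\varepsilon>0\), \(a\le1\) and \(\kappa\ge1\) with \(a+\kappa^2<3\). There is \(C\) such that, for every ridge program with constant \(M\) and roughness at most \(\kappa\), and every admissible start,*

\[
P\bigl(N_\varepsilon\le C\ell_a\,n^{(3-a)/2}\bigr)\ge1-C/n .
\]

*This order is exact: if \(f(X_0)\ge y_*+2\varepsilon\) almost surely, then \(P(N_\varepsilon\le t)\le Ct/(\ell_an^{(3-a)/2})\) for all \(t>0\). The last bound does not need \(a+\kappa^2<3\).*

*Proof* See Appendix 2.

For the converse, let \(n\) be even, write \(x=(x',x'')\) with \(x',x''\in\mathbb R^{n/2}\), and define, for \(\kappa^2>2\),

\[
f_\kappa(x)=\|x'\|+\sqrt{\kappa^2-1}\,\|x''\| .
\]

Since \(\|x\|\le f_\kappa(x)\le\kappa\|x\|\), this program has roughness at most \(\kappa\). For \(M\) large in terms of \(\kappa\), it is a ridge program and the uniform start on \(B(0,1/(2\kappa))\) is admissible.

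**Theorem 3.3** *Fix \(a_0\le1\) and \(\kappa\ge1\) with \(a_0+\kappa^2>3\). There are \(\varepsilon,c>0\), depending only on \(a_0\) and \(\kappa\), with the following property. Run the algorithm on \(f_\kappa\) from a uniform point of \(B(0,1/(2\kappa))\). In each iteration let \(a\in[a_0,1]\) be chosen by any rule, which may use \(f\) and the whole past but not the new direction. Then, as \(n\to\infty\),*

\[
P(N_\varepsilon\le T_n)\to0\qquad\text{whenever}\qquad T_n=o\bigl(\min\{e^{cn},1/\delta\}\bigr).
\]

*Proof* See Appendix 3.

If only values \(a\le0\) are used, as in the original IHR, the algorithm does not involve \(\delta\) and the bound is \(e^{cn}\). For \(a=1\), crossing the threshold changes the dependence on the cutoff from \(\log(1/\delta)\) to at least \(\min\{e^{cn},1/\delta\}\).

**Corollary 3.4** *Let \(\delta=e^{-n}\).*

1. *Let \(\kappa^2\ge2\). Call an exponent \(p\) attainable if some fixed \(a\le1\) gives \(N_\varepsilon=O(n^p)\), with probability tending to one, on ridge programs of roughness at most \(\kappa\), for all fixed \(M,\varepsilon\) and all admissible starts. The infimum of the attainable exponents is \(\kappa^2/2\).*
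2. *On \(f_2\), from a uniform point of \(B(0,1/4)\) and for a small fixed \(\varepsilon\), the choice \(a=-2\) needs \(O(n^{5/2})\) evaluations. Every rule as in Theorem 3.3 with values in \([0,1]\), including IHR and APIHR, needs \(e^{\Omega(n)}\). Both statements hold with probability tending to one.*

*Proof* By Theorem 3.2, each \(a<3-\kappa^2\) has the exact exponent \((3-a)/2\), and \(a=3-\kappa^2\) cannot do better than \(\kappa^2/2\). By Theorem 3.3, larger \(a\) attain no exponent. Part 2 is the case \(\kappa=2\), with \(a=-2\) in Theorem 3.2 and \(a_0=0\) in Theorem 3.3. ∎

This is consistent with Theorem 3.4 of [14], by which \(a=0\) improves more often than any \(a\le-1\) on spherical programs. On a steep ridge, however, the frequent short successes are what pull the iterate towards the kink.

### 3.2 Extension to general convex programs

Conditions (5) and (6) exclude polyhedral objectives, and Lemma 3.1 fails near a kink of low codimension. For the scale-invariant choice \(a=1\) we can drop both conditions, at the price of a smaller roughness.

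**Theorem 3.5** *There is an absolute constant \(\kappa_0>1\) with the following property. For all \(M\) and \(\varepsilon>0\) there is \(C\) such that, if \(a=1\) and \(\delta\le e^{-Cn}\), then*

\[
P\bigl(N_\varepsilon\le Cn\log(1/\delta)\bigr)\ge1-C/n
\]

*for every convex \(M\)-Lipschitz program of roughness at most \(\kappa_0\) and every admissible start. In particular, \(\delta=e^{-Cn}\) gives \(O(n^2)\) evaluations.*

*Proof* See Appendix 4.

This cannot be obtained from a pointwise bound on the probability of improvement. For any fixed \(L>0\), the function \(\max\{\|x\|,\ x_1+L\|(x_2,\dots,x_n)\|\}\) has roughness at most \(\sqrt{1+L^2}\). Yet its descent directions on the positive \(x_1\)-axis have exponentially small measure.

## 4. Conclusions

On ridge programs, at fixed accuracy and with an exponentially small cutoff, the boundary between polynomial and exponential worst-case effort is \(a+\kappa^2=3\). For \(\kappa^2\ge2\), the best polynomial exponent is approached by taking \(a\) just below \(3-\kappa^2\). For \(\kappa^2>3\), negative values are needed among fixed choices \(a\le1\), and no adaptation within \([0,1]\) can replace them.

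Over all Lipschitz convex programs, Theorems 3.3 and 3.5 place the critical roughness for \(a=1\) in \((1,\sqrt2\,]\). Our proof gives a value of \(\kappa_0\) very close to \(1\), and we have not shown that the sharp threshold extends to this larger class. We also leave open the critical case \(a+\kappa^2=3\), the dependence of the constants on \(\varepsilon\), and level sets that meet the boundary of \(S\).

## Appendix 1. Examples of ridge programs

Let

\[
f(x)=g(x)+\sum_{i=1}^m\|A_i(x-z_i)\|,\qquad z_i\in S,\quad 1\le m\le M_0,
\]

have a unique minimizer. Suppose that \(g\) is convex with its first three derivatives bounded by \(M_0\). Suppose that each \(A_i\) has rank \(k_i\ge\max(2,n/M_0)\) and non-zero singular values in \([1/M_0,M_0]\). Let \(r_i\) be the distance to \(z_i+\ker A_i\), and let \(r=\min(1,r_1,\dots,r_m)\).

With \(w\) the unit vector along \(A_i(x-z_i)\), the \(i\)th term has Hessian \(A_i^T(I-ww^T)A_i/\|A_i(x-z_i)\|\). Its norm is at most \(C/r_i\) and its trace is at least \(c(k_i-1)/r_i\). The third derivative has norm at most \(C/r_i^2\). Since \(r_i\le2\) on \(S\), this gives (5).

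If \(v_k\) is the volume of the unit ball of \(\mathbb R^k\), slicing gives

\[
\operatorname{vol}\bigl(S\cap\{r_i\le t\}\bigr)\le t^{k_i}v_{k_i}v_{n-k_i}\le2^{n/2}t^{k_i}v_n .
\]

The last step uses that a product of two balls of radius \(2^{-1/2}\) fits in \(S\). Hence (6) holds, with \(M\) depending only on \(M_0\).

## Appendix 2. Proof of Theorem 3.2

We may assume that \(n\) is large and, by increasing \(\kappa\) slightly, that \(s=1-\kappa^{-2}\) satisfies \(0<s<s_a\).

### A.1 Continuous time and reversal

Let iterations occur at rate \(C_a(x)/2\) while the current point is \(x\). By (4), the resulting process \(X(t)\) makes the improving step \(\lambda\theta\) at rate \(\chi(x,\theta)\varrho_a(\lambda)\,d\lambda\,d\theta\), where \(d\theta\) is the uniform probability measure. Write \(j(x,y)\) for the Lebesgue density of this rate, and \(p(x)=\int j(x,y)\,dy\). The number of iterations up to time \(T\) is dominated by a Poisson variable of mean \(C\ell_aT\). It therefore suffices to reach accuracy \(\varepsilon\) by time \(O(n^{1+b/2})\).

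Let \(D\subset U\), let \(\tau\) be the exit time from \(D\), and let \(W(x,y)\) be bounded and measurable. Put

\[
\tilde p(y)=\int_Dj(x,y)e^{W(x,y)}dx,\qquad
\Xi_t=\sum_{\text{jumps }x\to y\text{ up to }t}W(x,y)+\int_0^t(p-\tilde p)(X(t'))\,dt' .
\]

The following reversal of paths is a standard device; compare [4].

**Lemma A.1** *For measurable \(B\subset D\),*

\[
E\bigl[e^{\Xi_t};\ t<\tau,\ X(t)\in B\bigr]\le M^n\operatorname{vol}B/\operatorname{vol}S .
\]

*Proof* Let \(m_0\) be the density of \(X_0\). A path through \(x_0,\dots,x_k\in D\), with holding times \(t_0,\dots,t_k\) summing to \(t\), has density

\[
m_0(x_0)\prod_i j(x_{i-1},x_i)\,\exp\Bigl(-\sum_i p(x_i)t_i\Bigr).
\]

Multiplication by \(e^{\Xi_t}\) replaces \(j\) by \(je^W\) and \(p\) by \(\tilde p\). Apart from \(m_0(x_0)\), the result is the density of the reversed path for the process that starts at \(x_k\) and jumps from \(y\) to \(x\in D\) at rate \(j(x,y)e^{W(x,y)}\). For each \(x_k\) these densities have total mass one. Bound \(m_0\) by \(M^n/\operatorname{vol}S\) and integrate over \(x_k\in B\). ∎

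### A.2 Choice of \(W\)

Take \(D=\{x\in U:r(x)\ge r_1\}\), with \(r_1>0\) to be chosen. For \(x\in D\) and any \(y\in S\), let \(u(x,y)=H(x)\|y-x\|/(2\sqrt n)\). If \(u(x,y)>R\), set \(W(x,y)=-u(x,y)\). Otherwise let \(W(x,y)\) be the truncation to \([-K,K]\) of

\[
W_0(x,y)=\frac{H(x)}s\left[\frac{f(y)-f(x)}{\|\nabla f(x)\|}-\frac{\langle e(y),y-x\rangle}{\kappa}\right].
\]

**Lemma A.2** *There are positive constants \(\Gamma,R,K,\gamma\), independent of \(r_1\), such that for each fixed \(r_1\), all large \(n\) and all \(x\in D\),*

\[
\int j(x,y)\bigl[W(x,y)+\Gamma n(f(x)-f(y))\bigr]dy+p(x)-\tilde p(x)\ge\gamma\,\omega(x). \tag{A1}
\]

*Proof* Define

\[
d=\frac{\langle\nu(x),e(x)\rangle-\kappa^{-1}}{\kappa},\qquad \eta=\frac n{H(x)\|x-x_*\|},\qquad \beta=\|\nabla f(x)\|\,\|x-x_*\| .
\]

By (1), (2) and (5), we have \(d\in[0,1]\), \(\eta\in[0,C]\) and \(\beta\in[\varepsilon,M]\). It suffices to consider a sequence of programs and points, with \(n\to\infty\), along which these three numbers converge. We show that the left side of (A1), divided by \(\omega(x)\), has lower limit at least \(2\gamma\).

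Let \(A=\langle\nu(x),\zeta\rangle\) and \(V=\langle\nu(x)-e(x)/\kappa,\zeta\rangle\). This pair has uniformly subgaussian tails. It converges in law to a centred normal pair with

\[
\operatorname{Var}A=1,\qquad \operatorname{Cov}(A,V)=s-d,\qquad \operatorname{Var}V=s-2d .
\]

Fix \(u>0\), and put \(t=2u/s\) and \(y=x+\sigma\zeta\). The factors \(\chi\) tend to one in probability by (3). The cutoff is irrelevant for large \(n\), because \(\lambda\ge cur_1/\sqrt n\). We first compute the limits with \(W_0\) in place of \(W\).

*Jumps out of \(x\).* By (8), the limiting acceptance event is \(A+u<0\). Expanding \(\langle y-x_*,y-x\rangle\) gives

\[
\langle e(y),y-x\rangle=\sigma\bigl(\langle e(x),\zeta\rangle+2u\eta\bigr)(1+o(1)).
\]

Hence \(W_0(x,y)\to t(V+u-2u\eta/\kappa)\) and \(n(f(x)-f(y))\to-2u\eta\beta(A+u)\). The first two terms of (A1) therefore contribute, against \(u^{b-1}du\),

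\[
t\bigl[u\Phi(-u)-(s-d)\varphi(u)\bigr]+\Phi(-u)+\eta\Bigl[2\Gamma\beta u\,E(-A-u)_+-\frac{4u^2}{\kappa s}\Phi(-u)\Bigr]. \tag{A2}
\]

Since \(\beta\ge\varepsilon\), we can fix \(\Gamma\) so that the last bracket has a non-negative integral.

*Jumps into \(x\).* A jump from \(y\) to \(x\) requires \(f(y)>f(x)\), which becomes \(A+u>0\). Also \(W_0(y,x)\to-t(V+u)\) by Lemma 3.1. Ignoring the restriction \(y\in D\) only increases \(\tilde p(x)\). Since \(ts=2u\), its contribution is at most

\[
E\bigl[e^{-t(V+u)};\,A+u>0\bigr]=e^{-t^2d}\,\Phi(-u+td)\le\Phi(-u)+td\,\varphi(u). \tag{A3}
\]

The inequality holds because \(\varphi(-u+v)\le\varphi(u)e^{uv}\) for \(0\le v\le td\), and \(u\le t\).

Subtract (A3) from (A2). The terms containing \(d\) cancel, and by (10) the integral of the difference is at least

\[
\frac2s\int_0^\infty u^b\bigl[u\Phi(-u)-s\varphi(u)\bigr]du=\frac{2I_b}{s}(s_a-s)=:3\gamma>0 .
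\]

*Truncation.* Now replace \(W_0\) by \(W\) in these limits. On \(u>R\) the change tends to zero as \(R\to\infty\), because (A2) and (A3) have Gaussian decay and the new incoming term is at most \(e^{-u}\). On \(u\le R\), truncation at \(K\) changes the integrands by at most \(C_Ru^2/K\). These bounds are uniform in \(d,\eta,\beta\). Choose \(R\), and then \(K\), so that the total loss is at most \(\gamma\).

*Passage to the limit.* With \(R\) and \(K\) fixed, it remains to dominate the integrands. The bounds here may depend on \(r_1\).

For an improving step, convexity gives \(n(f(x)-f(y))\le Cu|A|\). Moreover \(|W|\le K+u\) and \(u\le C\sqrt n/r_1\). So (9) controls the outgoing terms on \(u\ge1\), and the range \(u>\sqrt n\) contributes \(o(1)\). For the incoming term, \(y\in D\) implies \(u(y,x)\ge cr_1u\), and hence \(e^{W(y,x)}\le e^{K+R-cr_1u}\).

On \(u\le1\) all the expectations are bounded, which suffices if \(b>0\). If \(b=0\), then \(\chi=1\), and \(|W|\le Cu(1+|A|+|V|)\) in both directions. The improvement probability is \(1/2-O(u)\), by (8) and because \(A\) has a bounded density. The constant terms of \(p\) and \(\tilde p\) therefore cancel, and the combined integrand is at least \(-Cu\) against \(du/u\). Fatou's lemma completes the proof. ∎

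### A.3 The upper bound

Put \(K_0=\Gamma M+1\), and choose \(r_1\le1/2\) so small that

\[
e^{K_0}M^2(2r_1)^{1/M}\le1/2 . \tag{A4}
\]

On \(D\) we now have \(\omega\asymp n^{-b/2}\). Choose \(T=C_1n^{1+b/2}\) such that \(\gamma T\inf_D\omega\ge(K_0+\log 2M)n\).

Up to time \(\tau\), the process \(\Xi_t+\Gamma n(f(X_0)-f(X(t)))\) has the left side of (A1) as its drift. The domination bounds above show that its squared jumps accumulate at expected rate at most \(C\omega\). Its martingale part therefore has variance \(O(n)\) at time \(T\wedge\tau\). Since \(f(X_0)-f(X(t))\le M\), Doob's inequality shows that, with probability \(1-O(1/n)\),

\[
\Xi_t\ge\gamma\int_0^t\omega(X(t'))\,dt'-K_0n\qquad\text{for all }t\le T\text{ with }t<\tau . \tag{A5}
\]

If (A5) holds and \(\tau>T\), then \(\Xi_T\ge n\log2M\). By Lemma A.1, this has probability at most \(2^{-n}\).

It remains to exclude an exit into \(\{r<r_1\}\). By (6) and (A4), the process starts there with probability at most \(2^{-n}\). Lemma A.1, (6) and (A4) also give, for each \(t\),

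\[
P\bigl(t<\tau,\ \Xi_t\ge-K_0n,\ r(X(t))\le2r_1\bigr)\le2^{-n}.
\]

From such points the total jump rate is at most \(C\ell_a\le Cn^2\). From a point with \(r>2r_1\), such an exit needs a step longer than \(r_1\), which has rate at most \(Ce^{-cn}\) by (9). So the probability that (A5) holds and the process jumps from \(D\) into \(\{r<r_1\}\) at a time \(\tau\le T\) is at most \(CT(n^22^{-n}+e^{-cn})\).

Thus, with probability \(1-O(1/n)\), the process leaves \(D\) by time \(T\), and does so by reaching \(f\le y_*+\varepsilon\).

### A.4 The matching lower bound

The iterates have absolutely continuous laws, so \(r>0\) along the run almost surely. A step of length \(\lambda\) lowers \(f\) by at most \(M\lambda|A|/\sqrt n\), and \(u\ge c\lambda\sqrt n\). By (4), (9) and the Cauchy–Schwarz inequality, the expected decrease in an iteration before \(N_\varepsilon\) is at most

\[
\frac{C}{\ell_a\sqrt n}\int_0^2\lambda^be^{-cn\lambda^2}d\lambda\le\frac{C}{\ell_an^{1+b/2}} .
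\]

A total decrease of at least \(\varepsilon\) is needed, so Markov's inequality finishes the proof. ∎

## Appendix 3. Proof of Theorem 3.3

With probability tending to one, \(\|X_0\|\ge1/(4\kappa)\) and \(0<\|X_0''\|\le2\|X_0'\|\). Condition on such a start. Put

\[
\rho_1=\|x'\|,\quad\rho_2=\|x''\|,\quad q=\rho_2/\rho_1,\quad\nu_1=1/\kappa,\quad\nu_2=\sqrt{1-\kappa^{-2}} .
\]

Then \(f=\kappa(\nu_1\rho_1+\nu_2\rho_2)\), and \(r=\min(\rho_1,\rho_2)\) stays positive almost surely. For every \(a\in[a_0,1]\), the hypothesis gives

\[
\nu_1^2<1/2\le s_a\le s_{a_0}<\nu_2^2 .
\]

Define

\[
\gamma=\frac{\nu_2^2-s_{a_0}}{10\kappa},\qquad\varepsilon=\frac{e^{-4/\gamma}}{4\kappa},\qquad\Psi=q+\gamma\log\frac{f(X_0)}{f}.
\]

We have \(\Psi(X_0)\le2\), while \(f\le\varepsilon\) implies \(\Psi\ge4\). At an iterate with \(\Psi<4\), we have \(q<4\), \(f>\varepsilon\) and \(\rho_1\ge c\).

Fix \(k\ge1\) and let \(F=\exp(k\min(\Psi,5))\). We claim that, for large \(n\), at every iterate with \(\Psi<4\) and for every \(a\in[a_0,1]\), the expected change of \(F\) is at most

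\[
C_k(\delta+e^{-cn}), \tag{A6}
\]

where \(c\) does not depend on \(k\).

By (3), (4) and (9), steps with \(u>c_0\sqrt n\) contribute at most \(C_ke^{-cn}\). For the other steps we bound \(F\) by \(e^{k\Psi}\), which equals \(F\) at the current point. As a function of \((\rho_1,\rho_2)\), this has first and second derivatives bounded by \(C_k\) in the range of these steps. Replacing \(\varrho_a\) by \(\lambda^{-a}\) therefore costs at most \(C_k\int_0^\delta\lambda^{1-a}d\lambda\le C_k\delta\).

The Taylor expansion in Lemma 3.1 applies to each norm separately. The change in \(\rho_i\) is \(\sigma(A_i+u\eta_iQ_i)\), where

\[
A_i=\langle\nabla\rho_i,\zeta\rangle,\qquad\eta_i=\frac{n/2-1}{\rho_iH},
\]

and \(Q_i\) satisfies the bounds in (8). Explicitly, \(\eta_2=1/(\nu_2+q\nu_1)\) and \(\eta_1=q\eta_2\). The pair \((A_1,A_2)\) tends to a standard normal pair, and \(A=\nu_1A_1+\nu_2A_2\). Hence, for fixed \(u\),

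\[
E\bigl[\chi\,(A_i+u\eta_iQ_i);\ \text{improvement}\bigr]=u\eta_i\Phi(-u)-\nu_i\varphi(u)+o(1).
\]

The second-order terms of \(e^{k\Psi}\) carry an extra factor \(\sigma\le Cu/n\). By (7), (10) and dominated convergence using (9), the remaining part of (4) equals

\[
\frac{4\omega}{C_a(x)H}\Bigl[I_b\,ke^{k\Psi}\sum_{i=1}^2\frac{\partial\Psi}{\partial\rho_i}(s_a\eta_i-\nu_i)+o(1)\Bigr]. \tag{A7}
\]

The error is uniform in \(a\in[a_0,1]\). It is also uniform in \(x\), however small \(\rho_2\) is, because the constants of Lemma 3.1 do not depend on \(r(x)\). The sum in (A7) equals

\[
-\frac{(\nu_2^2-s_a)+q^2(s_a-\nu_1^2)}{\rho_1(\nu_2+q\nu_1)}+\frac{\gamma\kappa(1-s_a)}f\le-\frac{10\gamma\kappa}{5\rho_1}+\frac{\gamma\kappa}{\rho_1}\le-\gamma .
\]

So (A7) is negative for large \(n\), which proves (A6).

Stop the algorithm when \(\Psi\ge4\). Summing (A6) and applying Markov's inequality gives

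\[
P(N_\varepsilon\le T_n)\le e^{-2k}+C_kT_n(\delta+e^{-cn}).
\]

Let \(n\to\infty\) and then \(k\to\infty\). ∎

## Appendix 4. Proof of Theorem 3.5

Again \(n\) may be assumed large. Norms of functions and operators are taken in \(L^2(\mathbb R^n)\). With \(g\) a standard normal vector, put

\[
p_\sigma(x)=P\bigl(f(x+\sigma g)<f(x)\bigr),\qquad Z(\sigma,\eta)=\{x\in U:p_\sigma(x)\le1/2-\eta\},
\]

for \(0<\eta\le1/2\). By convexity, \(p_\sigma\le1/2\) and \(p_\sigma\) is non-increasing in \(\sigma\). Level surfaces of \(f\) have measure zero. We use Schur's test: a non-negative kernel with row integrals at most \(\alpha_1\) and column integrals at most \(\alpha_2\) has norm at most \(\sqrt{\alpha_1\alpha_2}\).

### A.5 Sets of low improvement probability are thin

**Lemma A.3** *For every real \(h\in H^1(\mathbb R^n)\),*

\[
\int_{Z(\sigma,\eta)}h^2\le\frac{\sigma}{2\eta}\|h\|\,\|\nabla h\| .
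\]

*In particular, \(\operatorname{vol}Z(\sigma,\eta)\le(\sigma/\eta)\operatorname{vol}S\).*

*Proof* With \(y=x+\sigma g\), we have \(1/2-p_\sigma(x)=\frac12E\operatorname{sign}(f(y)-f(x))\ge0\). Symmetrizing in \(x\) and \(y\) gives

\[
\int h^2(1/2-p_\sigma)\le\frac14\int E\,|h(x)^2-h(y)^2|\,dx\le\frac\sigma2\|h\|\,\|\nabla h\| .
\]

For the volume bound, take a 2-Lipschitz \(h\) with values in \([0,1]\) that equals one on \(B(0,1/2)\) and vanishes off \(S\). ∎

Small roughness gives an additional gain.

**Lemma A.4** *For each \(\vartheta>0\) there is \(\kappa_0>1\), depending only on \(\vartheta\), with the following property. There is \(\rho=\rho(\vartheta,M,\varepsilon)>0\) such that, for roughness at most \(\kappa_0\), large \(n\), \(\sigma\le\rho/n\) and real \(h\in H^1(\mathbb R^n)\),*

\[
\int_{Z(\sigma,1/4)}h^2\le\vartheta\bigl(\|h\|^2+\sigma^2\|\nabla h\|^2\bigr).
\]

*Proof* Write \(\kappa_0=1/\cos\alpha\) and \(L=\tan2\alpha\), with \(L\le1/10\) to be chosen. By (2) we can choose \(\rho\) so that, whenever \(B(z,\rho)\) meets \(U\), the open ball \(B(z,2\rho)\) lies in \(S\setminus\{x_*\}\) and \(e(\cdot)\) stays within angle \(\alpha\) of \(e=e(z)\) on it. Every subgradient in that ball is then within angle \(2\alpha\) of \(e\). Let \(Z'=Z(\sigma,1/4)\cap B(z,\rho)\).

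Fix \(x\in Z'\). Within \(B(z,2\rho)\), the set \(\{f\le f(x)\}\) agrees with the intersection of its supporting half-spaces at boundary points in that ball. This intersection has the form

\[
\{x+\sigma(g'+te):\ g'\perp e,\ t\le-\psi(g')\},
\]

where \(\psi\) is convex, \(L\)-Lipschitz and zero at the origin. For standard normal \(g'\) in \(e^\perp\), Jensen's inequality gives \(E\psi\ge0\), and the Gaussian Poincaré inequality gives \(\operatorname{Var}\psi\le L^2\). Since \(P(\sigma\|g\|>\rho)\le1/n\),

\[
\frac14\ge p_\sigma(x)\ge E\,\Phi(-\psi)-\frac1n\ge\frac12-\frac{E\psi+L}{\sqrt{2\pi}}-\frac1n .
\]

Thus \(E\psi\ge1/2\) for large \(n\).

Now let \(t\) be independent of \(g'\) and normal with mean \(-1/4\) and variance \(L^2\). Define the convolution operator \(Th(x)=Eh(y)\), where \(y=x+\sigma(g'+te)\). Split the kernel of \(1_{Z'}T\) into two parts.

- The first part contains the pairs with \(f(y)<f(x)\) or \(\|y-x\|>\rho\). Chebyshev's inequality gives \(P(t+\psi\le0)\le32L^2\), so its row integrals are at most \(32L^2+1/n\).
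- In the second part, \(y\in B(z,2\rho)\) and \(f(x)\le f(y)\). A subgradient at \(y\) forces \(t+\langle v,g'\rangle\ge0\), for a vector \(v\) that depends only on \(y\) and has \(\|v\|\le L\). So its column integrals are at most \(32L^2\).

All other row and column integrals are at most one. Schur's test gives \(\|1_{Z'}T\|\le12L\) for large \(n\).

The Fourier multiplier of \(T\) has modulus at least \(e^{-\sigma^2\|\xi\|^2/2}\). Split \(h\) at frequency \(k/\sigma\) and invert \(T\) on the low-frequency part. This gives

\[
\|1_{Z'}h\|\le12Le^{k^2/2}\|h\|+\frac\sigma k\|\nabla h\| .
\]

Choose \(k\), and then \(L\), depending only on \(\vartheta\), so that

\[
\int_{Z'}h^2\le\frac\vartheta2\bigl(\|h\|^2+\sigma^2\|\nabla h\|^2\bigr). \tag{A8}
\]

To remove the localization, let \(w\) be proportional to \((1-\|x\|^2/\rho^2)_+\), with \(\|w\|=1\). Direct integration gives \(\|\nabla w\|^2=n(n+4)/(2\rho^2)\le\sigma^{-2}\). Apply (A8) to \(h(x)w(x-z)\) and integrate over \(z\). The cross term in the gradient integrates to zero, and the lemma follows. ∎

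### A.6 Summing over scales

The next lemma converts such estimates into a logarithmic uncertainty inequality of the type proved by Beckner [2] for the weight \(\|x\|\).

**Lemma A.5** *Let \(\Lambda\) be a positive Fourier multiplier and \(V\) a positive function on a set \(D\), both bounded and bounded away from zero. Let \(\Pi_\lambda\) be the spectral projection onto \(\{\Lambda\le\lambda\}\). Suppose that, for some \(k>0\),*

\[
\|1_{D\cap\{V>t\lambda\}}\Pi_\lambda\|^2\le(kt)^{-1/2}\qquad\text{for all }t,\lambda>0 . \tag{A9}
\]

*Then there is an absolute constant \(C_0\) such that every real \(h\) with \(\|h\|=1\) that vanishes off \(D\) satisfies*

\[
\langle h,(\log\Lambda)h\rangle-\int h^2\log V\ge\log k-C_0 .
\]

*Proof* Replacing \(V\) by \(kV\), assume \(k=1\). Decompose the operator \(1_DV^{1/8}\Lambda^{-1/8}\) according to \(2^i<V\le2^{i+1}\) and \(2^{j-1}<\Lambda\le2^j\). By (A9), the \((i,j)\) block has norm at most

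\[
2^{(i-j+2)/8}\min\bigl(1,2^{-(i-j)/4}\bigr)=2^{1/4}2^{-|i-j|/8}.
\]

So the operator norm is bounded by an absolute constant. Extend \(V\) off \(D\) by the constant \(\inf\Lambda\). Then \(V^{1/4}\le C'\Lambda^{1/4}\) as operators, with \(C'\) absolute. The logarithm is operator monotone, so \(\log V\le\log\Lambda+4\log C'\). ∎

Let \(K\ge1\) be an absolute constant to be fixed below. Take \(\kappa_0\) and \(\rho\) from Lemma A.4 with \(\vartheta=1/(4K^3)\), and put

\[
\sigma_-=\frac{\delta}{\sqrt n},\qquad\sigma_0=\frac{\rho}{Kn},\qquad\sigma_1=\frac\rho n,\qquad\sigma_+=\frac2{\sqrt n},\qquad D=U\setminus Z(K\sigma_-,1/4).
\]

For large \(n\) the four scales are in increasing order. Let \(G_\sigma\) be convolution with the law of \(\sigma g\).

**Lemma A.6** *If \(K\) is large enough, every real \(h\) with \(\|h\|=1\) that vanishes off \(D\) satisfies*

\[
\int_{\sigma_-}^{\sigma_1}\Bigl(\int h^2p_\sigma\Bigr)\frac{d\sigma}\sigma-\frac12\int_{\sigma_-}^{\sigma_0}\langle h,G_\sigma h\rangle\frac{d\sigma}\sigma\ge3 . \tag{A10}
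\]

*Proof* Let \(\Lambda(\xi)\) be \(\|\xi\|\) truncated to \([1/\sigma_0,1/\sigma_-]\). Let \(1/V_\eta(x)\) be the right endpoint of the interval \(\{\sigma\in[\sigma_-,\sigma_1]:x\notin Z(\sigma,\eta)\}\), or \(\sigma_-\) if this is empty. Then

\[
\int_{\sigma_-}^{\sigma_1}p_\sigma\frac{d\sigma}\sigma=-\int_0^{1/2}\log(\sigma_-V_\eta)\,d\eta,\qquad
\int_{\sigma_-}^{\sigma_0}e^{-\sigma^2\|\xi\|^2/2}\frac{d\sigma}\sigma\le1-\log(\sigma_-\Lambda).
\]

The left side of (A10) is therefore at least

\[
\int_0^{1/2}\Bigl[\langle h,(\log\Lambda)h\rangle-\int h^2\log V_\eta\Bigr]d\eta-\frac12 . \tag{A11}
\]

Write \(N_\eta(t,\lambda)\) for the left side of (A9) with \(V=V_\eta\). It vanishes for \(\lambda<1/\sigma_0\).

We first claim that \(N_\eta\le1/(2\eta t)\). This is trivial for \(t<1\), so let \(t\ge1\). If \(\lambda\ge1/\sigma_-\), the set \(\{V_\eta>t\lambda\}\) is empty. If \(1/\sigma_0\le\lambda<1/\sigma_-\), that set lies in \(Z(1/(t\lambda),\eta)\), and \(\Pi_\lambda\) projects onto frequencies \(\|\xi\|\le\lambda\). Lemma A.3 then proves the claim. Since also \(N_\eta\le1\), condition (A9) holds with \(k=\eta\).

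Next take \(\eta=1/4\) and \(t\ge1/K\). On \(D\) we have \(V_{1/4}\le1/(K\sigma_-)\), so \(N_{1/4}=0\) for \(\lambda\ge1/\sigma_-\). For \(1/\sigma_0\le\lambda<1/\sigma_-\), we have \(1/(t\lambda)\le\sigma_1\), and Lemma A.4 gives \(N_{1/4}\le2\vartheta K^2\). The geometric mean of this bound and \(2/t\) is \((Kt)^{-1/2}\). For \(t<1/K\) the bound \((Kt)^{-1/2}\) is trivial. So (A9) holds with \(k=K\) for \(\eta=1/4\), and hence for all \(\eta\ge1/4\).

By Lemma A.5, the expression (A11) is at least

\[
\int_0^{1/4}\log\eta\,d\eta+\frac14\log K-\frac{C_0+1}2,
\]

which exceeds \(3\) for a suitable absolute constant \(K\). ∎

This fixes \(K\), and with it the absolute constant \(\kappa_0\).

### A.7 Decay of the density

Use the continuous-time process of Section A.1. Since \(\chi=1\), its steps are proposed according to the fixed measure \(J=\varrho_1(\lambda)\,d\lambda\,d\theta\), \(0<\lambda\le2\). Compare \(J\) with the Gaussian mixture

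\[
J'=\int_{\sigma_-}^{\sigma_+}\operatorname{Law}(\sigma g)\,\frac{d\sigma}{\sigma}.
\]

Both are isotropic. Under \(J'\), the logarithm of the step length has Lebesgue measure on \([\log\delta,\log2]\), shifted by \(\log(\|g\|/\sqrt n)\). Hence \(J-J'\) has total variation at most \(\delta+2E|\log(\|g\|/\sqrt n)|=o(1)\).

Let \(\tau\) be the exit time from \(D\), let \(m_t\) be the density of \(X(t)\) on \(\{t<\tau\}\), and put \(h_t=e^{\Gamma nf}m_t\). The forward equation gives

\[
\frac12\frac d{dt}\|h_t\|^2=\iint h_t(x)h_t(y)\,j(x,y)\,e^{-\Gamma n(f(x)-f(y))}\,dx\,dy-\int p\,h_t^2 . \tag{A12}
\]

The exponential factor is at most one on improving steps. So replacing \(J\) by \(J'\) changes the right side by \(o(1)\|h_t\|^2\). At a scale \(\sigma\le\sigma_0\), drop the exponential factor and symmetrize. The double integral at that scale is then at most \(\frac12\langle h_t,G_\sigma h_t\rangle\).

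Now let \(\sigma_0<\sigma\le\sigma_+\) and \(x\in U\). For \(0<v\le1/2\), contracting \(\{f<f(x)\}\) towards \(x_*\) by the factor \(1-v\) puts it inside \(\{f<f(x)-v\varepsilon\}\). The law of \(x-x_*+\sigma g\) and its dilation by \(1/(1-v)\) differ in total variation by at most \(Cv(1/\sigma+\sqrt n)\), by Pinsker's inequality. Since \(\sqrt n\le2/\sigma\),

\[
P\bigl(0<f(x)-f(x+\sigma g)\le v\varepsilon\bigr)\le Cv/\sigma .
\]

This is trivial for \(v>1/2\). At scale \(\sigma\), the kernel in (A12) therefore has row integrals at most \(C/(\Gamma n\sigma)\) and column integrals at most one. By Schur's test, these scales together have norm at most \(C(\Gamma n\sigma_0)^{-1/2}\). Since \(n\sigma_0=\rho/K\), this is at most one for a large constant \(\Gamma\).

Lemma A.6 now bounds the right side of (A12) by \(-\|h_t\|^2\) for large \(n\). The function \(f\) varies by at most \(M\) on \(U\), and \(\|m_0\|^2\le M^n/\operatorname{vol}S\). Hence

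\[
P(\tau>t)\le\|m_t\|\sqrt{\operatorname{vol}S}\le e^{C_2n-t},
\]

with \(C_2\) independent of \(\delta\). So \(\tau\le(C_2+1)n\) except with probability \(e^{-n}\).

Finally, let \(Z=Z(K\sigma_-,1/4)\). Lemma A.3 gives \(\operatorname{vol}Z\le4K\delta\operatorname{vol}S\). The measure \(J\) has mass \(O(\log(1/\delta))\). The probability of starting in \(Z\), or of leaving \(D\) into \(Z\), is therefore at most

\[
4K\delta M^n+C\log(1/\delta)\sqrt{\operatorname{vol}Z}\int_0^\infty\|m_t\|\,dt\le4K\delta M^n+Ce^{C_2n}\sqrt\delta\,\log(1/\delta).
\]

This is at most \(e^{-n}\) when \(\delta\le e^{-Cn}\) with \(C\) large. Otherwise the process leaves \(D\) by reaching \(f\le y_*+\varepsilon\). The number of iterations up to time \((C_2+1)n\) is dominated by a Poisson variable of mean \(O(n\log(1/\delta))\), which completes the proof. ∎
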